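\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{example}{Example}
\newenvironment{definition}[1][Definition]{\par\medskip\noindent\textbf{#1.} }{\par\medskip}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}
\title[Identification with Any Set of Alternatives]{Identification in the Random Utility Model with Any Set of Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Turansick showed that, with finitely many alternatives, a random utility representation is unique exactly when no two supported paths of the probability flow diagram branch. We prove a quantitative version of this theorem that holds for every set of alternatives, finite or infinite. The total variation diameter of the identified set lies between $3/16$ and $3$ times the amount of flow that must be deleted to destroy all branching. The same bounds hold for the ranking of any finite subset, and the constant $3$ is sharp. This characterizes uniqueness on arbitrary domains. As an application, we determine exactly which random expected utility rules have no other random utility representation.
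\end{abstract}

\maketitle

\section{Introduction}
An analyst who observes choice frequencies would like to know the distribution of preferences behind them. In the random utility model of \citet{BM} this is not always possible, because different distributions can produce the same frequencies on every menu \citep{Fishburn}. \citet{Turansick} found the exact obstruction when there are finitely many alternatives. The data define a flow on the lattice of menus, preferences are paths in this lattice, and the representation is unique unless two paths with positive flow come together and then separate. Such paths are said to branch.

This criterion leaves two things undecided. The first is the size of the problem. If every preference has some chance of occurring, however small, then with four or more alternatives the criterion reports non-uniqueness. It gives the same report whether the representations are nearly identical or have disjoint supports. The second is what happens when the alternatives are lotteries, bundles, or other objects from an infinite set. \citet[Section 4]{Turansick} proposes this case as an extension. We show that it calls for a different kind of condition. On an infinite domain, two data sets can have exactly the same paths with positive flow on every finite subset, although one has a unique representation and the other does not.

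We address both questions by measuring branching. Fix a finite set $F$ of alternatives, and ask how much flow has to be deleted so that no two remaining paths branch in a way that affects the ranking of $F$. Call the answer $\kappa_F$.

Our first result says that, on any set of alternatives, the representation is unique if and only if $\kappa_F=0$ for every set $F$ of four alternatives. Equivalently, the flow has no room for a positive mass of branching pairs. With finitely many alternatives this is Turansick's theorem.

Our second result, from which the first follows, says that $\kappa_F$ is the size of the identified set up to absolute constants. Let $\delta_F$ be the largest amount by which two representations can disagree about an event concerning the ranking of $F$. Then
\[
\tfrac{3}{16}\,\kappa_F\le\delta_F\le 3\,\kappa_F .
\]
The constants depend neither on the number of alternatives nor on the size of $F$, and the upper bound is attained. These bounds strengthen Turansick's theorem on finite domains as well.

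Our third result is that the representation is unique if and only if all representations have the same null sets. Finally, we turn to random expected utility. \citet{GP} show that this model is identified among distributions over expected utility preferences. We determine when it is identified among all distributions over preferences. With three prizes, this happens exactly when the distribution of utility directions dominates no positive multiple of arc length on any arc of the circle.

The introduction ends with a review of related work. Section 2 sets up the model, and Section 3 states the main results. Section 4 contains the application and some open questions. Proofs are in the appendix.

\subsection{Related Literature}
Existence of a representation is characterized by \citet{Falmagne} for finite domains and is studied by \citet{Cohen} and \citet{Clark} for infinite ones. The flow formulation is due to \citet{Fiorini}. The closest paper to ours is \citet{Turansick}, from which we take the notion of branching, the special role of four alternatives, and the link between uniqueness and identification of the support.

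Several later papers study identification on finite domains. \citet{CaT} show that two distributions are observationally equivalent if and only if they are connected by finitely many exchanges of lower segments between pairs of preferences, which they call Ryser swaps. They use this to characterize identifying support restrictions and the extreme points of the identified set. \citet{ChT} find the largest number of preferences that an identified model can contain, and \citet{Suleymanov} selects a unique representation through an independence condition. Our lower bound uses the same swaps. Our upper bound adds that arbitrarily long sequences of swaps achieve at most a constant multiple of what one round of simultaneous swaps achieves from a well-chosen representation. This uniformity is what allows us to pass to infinite domains. Its proof adapts the technique of rounding edge lengths by growing regions, which is familiar from multicut problems \citep{GVY}.

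On the domain of lotteries, \citet{Lin20} gives an example of a random expected utility rule that is also generated by non-expected utility preferences. \citet{Lin26} studies identification within the disappointment aversion, weighted utility, and betweenness classes. We use Lin's observation that the data reveal the distribution of the indifference hyperplane through each lottery. Our application finds all random expected utility rules that have a second representation, as Lin's example does.

\section{The Random Utility Model and Branching}
Let $X$ be any non-empty set and let $\Pi$ be the set of linear orders on $X$. We write $x\succ_\pi y$ when $\pi$ ranks $x$ strictly above $y$, and $\pi|_Y$ for the restriction of $\pi$ to $Y\subseteq X$. Orders on small sets are written as strings, best element first. The events that depend on the ranking of finitely many alternatives generate a compact Hausdorff topology on $\Pi$. By a measure on $\Pi$ or $\Pi\times\Pi$ we mean a finite, non-negative, regular Borel measure.\footnote{By the Stone--Weierstrass and Riesz theorems, such measures correspond one-to-one to consistent families of measures on the orders of the finite subsets of $X$. The uniqueness question is therefore unchanged if one uses the $\sigma$-algebra generated by pairwise comparisons, or finitely additive measures on the algebra that they generate.}

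A system of choice probabilities $(X,P)$ specifies a probability distribution $P_A$ on each finite non-empty $A\subseteq X$.

\begin{definition}
A probability measure $\nu$ on $\Pi$ is a \emph{representation} of $(X,P)$ if
\[
P_A(x)=\nu\{\pi: x\succ_\pi y\text{ for all }y\in A\setminus\{x\}\}
\]
for every finite $A$ and every $x\in A$. The system is \emph{rationalizable} if it has a representation.
\end{definition}

Each finite non-empty $Y\subseteq X$ has a \emph{probability flow diagram}. Its nodes are the subsets of $Y$. For $x\in A\subseteq Y$ it has an edge $(x,A)$ from $A$ to $A\setminus\{x\}$, whose weight is the Block--Marschak polynomial
\[
q_Y(x,A)=\sum_{A\subseteq B\subseteq Y}(-1)^{|B\setminus A|}P_B(x).
\]
A \emph{path} runs from $Y$ to $\emptyset$. We identify it with the order on $Y$ that ranks alternatives in the sequence in which they are removed, and write $e\in\pi$ if the path $\pi$ uses the edge $e$.

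We rely on two standard facts \citep{Falmagne,Fiorini}. First, a measure $\nu$ is a representation if and only if
\begin{equation}\label{eq:falmagne}
\nu\{\pi: e\in\pi|_Y\}=q_Y(e)\quad\text{for every finite $Y$ and every edge $e$ of its diagram.}
\end{equation}
Second, any non-negative edge weights for which inflow equals outflow at every node other than $Y$ and $\emptyset$ are the edge weights of some measure on paths.

We now state branching in a form that makes sense on any set and records which alternatives are involved.

\begin{definition}
Let $F\subseteq Y\subseteq X$ with $F$ finite. Two orders on $Y$ are \emph{$F$-branching} if there is a set $U\subseteq Y$ such that both orders rank all of $U$ above all of $Y\setminus U$, the orders differ on $F\cap U$, and they differ on $F\setminus U$.
\end{definition}

For finite $X$, the $X$-branching pairs are the branching pairs of \citet{Turansick}. His Theorem 1 states that a rationalizable system on a finite set has a unique representation if and only if no such pair uses only edges of positive weight.

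\begin{example}[\citealp{Fishburn}]
Let $X=\{a,b,c,d\}$. The orders $abcd$ and $badc$ are $X$-branching, with $U=\{a,b\}$. Exchanging their lower parts gives $abdc$ and $bacd$. The two pairs use the same edges, so the uniform distributions on them represent the same system.
\end{example}

We call this exchange of the parts below $U$ a \emph{swap}.

\section{Characterizing and Quantifying Uniqueness}
There are two natural ways to measure branching. We can ask how much flow must be removed to eliminate it, or how much of it fits inside the flow.

\begin{definition}
For finite $F\subseteq Y$, a set $D$ of edges of the diagram of $Y$ is \emph{$F$-blocking} if, in every $F$-branching pair of paths, at least one path uses an edge of $D$. Let $\kappa_F(Y)$ be the least total weight $q_Y(D)$ of an $F$-blocking set, and let
\[
\kappa_F=\inf\{\kappa_F(Y): F\subseteq Y\subseteq X,\ Y\text{ finite}\}.
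\]
\end{definition}

For a rationalizable system, $\kappa_F(Y)$ can only fall as $Y$ grows, as we check in the appendix. In particular $\kappa_F=\kappa_F(X)$ when $X$ is finite.

\begin{definition}
A measure $\lambda$ on pairs $(\pi,\pi')\in\Pi\times\Pi$ is \emph{supported} if
\begin{equation}\label{eq:supported}
\lambda\{e\in\pi|_Y\}+\lambda\{e\in\pi'|_Y\}\le q_Y(e)
\end{equation}
for every finite $Y$ and every edge $e$ of its diagram. Let $\beta_F$ be the supremum of the total mass of a supported measure that is concentrated on $F$-branching pairs.
\end{definition}

Both quantities are defined from the data, without reference to a representation.

\begin{theorem}\label{thm:unique}
Let $X$ be any set and let $(X,P)$ be rationalizable. The following are equivalent.
\begin{enumerate}
\item The representation is unique.
\item For every four-element $F\subseteq X$ and every $\varepsilon>0$, the diagram of some finite $Y\supseteq F$ has an $F$-blocking set of weight less than $\varepsilon$.
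\item For every four-element $F\subseteq X$, the only supported measure concentrated on $F$-branching pairs is zero.
\item For every four-element $F\subseteq X$, all representations induce the same distribution over rankings of $F$.
\end{enumerate}
\end{theorem}

When $X$ is finite, a small point mass on a pair of paths is supported exactly when all edges of the pair have positive weight. Also, a branching pair is $F$-branching for some four-element $F$. So the equivalence of conditions 1 and 3 contains Turansick's theorem. When $X$ is infinite, condition 2 cannot be strengthened to ask for a blocking set of weight zero. Section 4 gives a uniquely represented system in which, for some $F$, we have $\kappa_F(Y)>0$ for every finite $Y\supseteq F$.

Theorem \ref{thm:unique} therefore does not follow by applying the finite criterion to finite subsets. We need to know that a small amount of branching causes only a small amount of ambiguity, at a rate that does not deteriorate as alternatives are added.

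\begin{definition}
For finite $F\subseteq X$, let
\[
\delta_F=\sup\big|\nu\{\pi|_F\in E\}-\nu'\{\pi|_F\in E\}\big|,
\]
where $\nu$ and $\nu'$ range over representations of $(X,P)$ and $E$ ranges over sets of orders on $F$.
\end{definition}

Thus $\delta_F$ is the total variation diameter of the identified set for the ranking of $F$, given the data on all menus in $X$. For finite $X$, the number $\delta_X$ is the diameter of the set of representations.

\begin{theorem}\label{thm:bounds}
Let $X$ be any set and let $(X,P)$ be rationalizable. For every finite non-empty $F\subseteq X$,
\[
\tfrac{3}{16}\,\kappa_F\le\tfrac34\,\beta_F\le\delta_F\le3\,\kappa_F .
\]
\end{theorem}

Each inequality has its own reason. For the last, delete a blocking set. On the paths that remain, the indicator of any event about $F$ is a constant plus a sum of scores attached to edges, and the expected total score is determined by the data. The scores can be chosen so that their error on any other path is bounded by a multiple of the number of deleted edges it uses, whatever its length. For the middle inequality, we swap every pair in a supported measure, choosing the directions so that the effects add up. For the first, linear programming duality gives edge lengths under which every branching pair is long, and we turn these lengths into a blocking set.

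The next example shows that the constant $3$ cannot be lowered.

\begin{example}[Sharpness]\label{ex:sharp}
Let $X=\{a,b,c,d,e\}$. Let $\nu$ be uniform on $\{abcde,\ badec,\ cabed\}$ and let $\nu'$ be uniform on $\{baced,\ abdec,\ cabde\}$. Both give weight $1/3$ to each edge in Figure \ref{fig:sharp}, so they represent the same system. Their supports are disjoint, so $\delta_X=1$. Delete the edge $(c,\{c,d,e\})$ and all edges of weight zero. The remaining paths are $abdec$, $badec$, $cabde$, and $cabed$, and no two of them branch. Hence $\kappa_X\le1/3$, and $\delta_X=3\kappa_X$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=2.2,yscale=1.1]
\node (X) at (0,0) {$abcde$};
\node (bcde) at (1,1) {$bcde$};
\node (acde) at (1,0) {$acde$};
\node (abde) at (1,-1) {$abde$};
\node (cde) at (2,0.5) {$cde$};
\node (bde) at (2,-1) {$bde$};
\node (ce) at (3,1) {$ce$};
\node (de) at (3,-0.5) {$de$};
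\node (c) at (4,1) {$c$};
\node (d) at (4,0) {$d$};
\node (e) at (4,-1) {$e$};
\node (O) at (5,0) {$\emptyset$};
\foreach \s/\t in {X/bcde,X/acde,X/abde,bcde/cde,acde/cde,abde/bde,cde/ce,bde/de,ce/c,de/d,de/e,c/O,d/O,e/O}
  \draw[->] (\s) -- (\t);
\draw[->,dashed] (cde) -- (de);
\end{tikzpicture}
\caption{The edges of positive weight in Example \ref{ex:sharp}. Each node is labeled by its elements. The dashed edge is the one deleted.}
\label{fig:sharp}
\end{figure}

Theorem \ref{thm:bounds} also has a computational use. For finite $X$, finding $\delta_X$ means maximizing a convex function of pairs of distributions over $|X|!$ orders. In contrast, $\beta_X$ can be computed in time polynomial in the size of a rational data set (see the remark after Claim \ref{cl:round}), and $\frac34\beta_X\le\delta_X\le12\beta_X$.

On finite domains, \citet[Theorem 3]{Turansick} shows that the representation is unique whenever its support is identified. Theorem \ref{thm:unique} lets us extend this to all domains, with null sets in the role of the support.

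\begin{theorem}\label{thm:null}
Let $X$ be any set and let $(X,P)$ be rationalizable. The representation is unique if and only if all representations have the same null sets.
\end{theorem}

If uniqueness fails, some representation contains a positive mass of branching pairs. A representation that maximizes the probability of the swapped ranking cannot contain any portion of these pairs, so the two cannot have the same null sets.

\section{Discussion}
We apply our characterization to the random expected utility model of \citet{GP}. Let $X\subseteq\mathbb R^N$, $N\ge2$, be bounded and convex with non-empty interior. The leading case is the set of lotteries over $N+1$ prizes. Let $S$ be the unit sphere, and let $\mu$ be a Borel probability measure on $S$ that is \emph{tie-free}, meaning that $\mu\{u:u\cdot z=0\}=0$ for each $z\ne0$. It generates the rationalizable system
\[
P^\mu_A(x)=\mu\{u:u\cdot x>u\cdot y\text{ for all }y\in A\setminus\{x\}\}.
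\]
We ask whether an analyst who observes $P^\mu$, and assumes nothing about preferences, can recover their distribution. Let $\Gamma$ be the set of non-constant $1$-Lipschitz curves $\gamma:[0,1]\to S$, with the uniform metric.

\begin{definition}
The measure $\mu$ \emph{contains curves} if there is a non-zero finite Borel measure $\eta$ on $\Gamma$ such that\footnote{Measures on curves that satisfy a bound of this kind are used in analysis on metric measure spaces. See \citet{ADS}.}
\begin{equation}\label{eq:curves}
\int_\Gamma\Leb\{t\in[0,1]:\gamma(t)\in E\}\,d\eta(\gamma)\le\mu(E)\quad\text{for every Borel }E\subseteq S.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:reu}
Let $\mu$ be tie-free. The system $(X,P^\mu)$ has a unique representation if and only if $\mu$ does not contain curves. For $N=2$, this holds if and only if there is no non-degenerate arc on which $\mu$ dominates a positive multiple of arc length.
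\end{theorem}

A curve allows the indifference hyperplanes of a preference to turn gradually as the utility level rises. If $\mu$ contains curves, such preferences fit inside the flow, and they branch with expected utility preferences.

For instance, suppose that $\mu$ has a density that is bounded away from zero on some non-empty open set. Slowly rotating the points of a small cap shows that $\mu$ contains curves. So no model with a continuous density is identified among all random utility models. On the other hand, a tie-free $\mu$ with totally disconnected support is identified. The next result shows how fine the dividing line is.

\begin{corollary}\label{cor:equiv}
For every tie-free $\mu$ and every $\varepsilon>0$, there is a probability measure $\mu'$ with the same null sets as $\mu$, and within total variation distance $\varepsilon$ of $\mu$, such that $(X,P^{\mu'})$ has a unique representation.
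\end{corollary}

Take $\mu$ to be uniform. Then $P^\mu$ has many representations and $P^{\mu'}$ has one, although the two systems have the same edges of positive weight in every finite diagram. Hence no condition on the signs of the Block--Marschak polynomials can characterize uniqueness on infinite domains. Moreover, $P^\mu$ has $\kappa_F>0$ for some four-element $F$. For this $F$, the system $P^{\mu'}$ has $\kappa_F(Y)>0$ for every finite $Y\supseteq F$, and yet it has $\kappa_F=0$.

Two questions remain open. We do not know the best constant in the lower bound $\delta_F\ge\frac3{16}\kappa_F$. We have also assumed that choice is observed on every finite menu. For a general collection of menus the edge weights are not determined by the data, and our arguments do not apply.

\appendix
\section{Omitted Proofs}

We begin with two observations that connect different domains.

\emph{Refinement.} Let $Z\subseteq Y$ be finite and let $\pi$ be an order on $Y$. The path $\pi|_Z$ uses the edge $(x,A)$ if and only if $\pi$ uses an edge $(x,B)$ with $B\cap Z=A$, and $\pi$ uses at most one such edge. By \eqref{eq:falmagne},
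\[
q_Z(x,A)=\sum_{B\subseteq Y:\,B\cap Z=A}q_Y(x,B).
\]
So \eqref{eq:falmagne} or \eqref{eq:supported} for $Y$ implies the same condition for $Z$. If $F\subseteq Z$, then $F$-branching pairs on $Y$ restrict to $F$-branching pairs on $Z$. Replacing each edge $(x,A)$ of an $F$-blocking set for $Z$ by the corresponding edges $(x,B)$ therefore gives an $F$-blocking set for $Y$ of the same weight. Thus $\kappa_F(Y)\le\kappa_F(Z)$.

\emph{Limits.} Suppose that for each finite $Y\supseteq F$ we have a measure on orders, or on pairs of orders, on $Y$, and that the masses are bounded. Extend each order to $X$ by placing $X\setminus Y$ at the bottom in a fixed order. This gives a net of measures on $\Pi$ or $\Pi\times\Pi$, directed by inclusion of $Y$, and the net has a weak$^*$ convergent subnet. An event that depends on finitely many alternatives is closed and open, so its measure converges along the subnet. In particular, if the measure given for each $Y$ satisfies \eqref{eq:falmagne} or \eqref{eq:supported} on $Y$, then by refinement the limit satisfies that condition on every finite set.

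\subsection{Proof of Theorems \ref{thm:unique} and \ref{thm:bounds}}
Fix a finite $Y\supseteq F$ and write $q=q_Y$. Let $\beta_F(Y)$ and $\delta_F(Y)$ be the quantities $\beta_F$ and $\delta_F$ for the system restricted to menus in $Y$. In Claims \ref{cl:upper}--\ref{cl:round}, representations are those of this restricted system.

A \emph{head} at a node $A$ is a partial path from $Y$ to $A$, and a \emph{tail} at $A$ is a partial path from $A$ to $\emptyset$. The \emph{type} of a head is its ranking of $F\setminus A$, and the type of a tail is its ranking of $F\cap A$. We write $\alpha\omega$ for the path with head $\alpha$ and tail $\omega$. Two paths are $F$-branching exactly when, at some common node, their heads have different types and their tails have different types. For a function $w$ on edges, $w(\pi)$ denotes its sum along $\pi$. By \eqref{eq:falmagne}, the expectation of $w(\pi)$ is $\sum_ew(e)q(e)$ under every representation.

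\begin{claim}\label{cl:upper}
$\delta_F(Y)\le3\kappa_F(Y)$.
\end{claim}

\begin{proof}
Let $D$ be $F$-blocking, let $k(\pi)$ be the number of edges of $\pi$ in $D$, and call $\pi$ \emph{good} if $k(\pi)=0$. The expectation of $k$ under any representation is $q(D)$. We show that $\delta_F(Y)\le 3q(D)$. If there is no good path, then $q(D)\ge1$ and we are done, so assume there is one.

Fix a set $E$ of orders on $F$ and put $\varphi(\pi)=\mathbf 1\{\pi|_F\in E\}$. For a node $A$ or an edge $e$ that lies on a good path, let $m(A)$ or $m(e)$ be the minimum of $\varphi$ over the good paths through it. If $e=(x,A)$ lies on a good path, put
\[
w(e)=m(e)-m(A)\ge0.
\]
Put $w(e)=0$ for all other edges. We first show that
\begin{equation}\label{eq:additive}
w(\pi)=\varphi(\pi)-m(Y)\quad\text{for every good path }\pi.
\end{equation}

The good paths through a node $A$ are all the combinations of a head and a tail at $A$ that avoid $D$. Since $D$ is blocking, if there are such paths then either all of these heads have one type or all of these tails have one type. In either case there are functions $f$ and $g$ with $\varphi(\alpha\omega)=f(\alpha)+g(\omega)$ on the good paths through $A$.

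Now fix a good path $\pi$, and let $t_i$ be the minimum of $\varphi$ over the good paths that share their first $i$ edges with $\pi$. For $i<|Y|$, let $\alpha$ consist of these $i$ edges, let $A$ be the node where $\alpha$ ends, and let $e$ be the next edge of $\pi$. With $f$ and $g$ as above, and with minima taken over heads and tails at $A$ that avoid $D$,
\begin{align*}
t_i&=f(\alpha)+\min g, & m(A)&=\min f+\min g,\\
t_{i+1}&=f(\alpha)+\min_{\omega\ni e}g(\omega), & m(e)&=\min f+\min_{\omega\ni e}g(\omega).
\end{align*}
Hence $t_{i+1}-t_i=w(e)$. Since $t_0=m(Y)$ and $t_{|Y|}=\varphi(\pi)$, summing gives \eqref{eq:additive}.

Next let $\pi$ be a path with $k=k(\pi)\ge1$. Removing its edges in $D$ leaves at most $k+1$ stretches. Consider a stretch on which $w$ is not identically zero, and take its first and last edges with $w>0$. Each lies on a good path. Follow the first of these good paths up to the first edge, then the stretch through the last edge, and then the second good path. The result is a good path containing all edges of the stretch with $w>0$. By \eqref{eq:additive} and $w\ge0$, the stretch contributes at most $1-m(Y)$ to $w(\pi)$. Therefore $0\le m(Y)+w(\pi)\le k+1\le2k$.

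It follows that $h(\pi)=\varphi(\pi)-m(Y)-w(\pi)$ satisfies
\[
-2k(\pi)\le h(\pi)\le k(\pi)
\]
for every path, where the case $k(\pi)=0$ is \eqref{eq:additive}. Any two representations $\nu$ and $\nu'$ give $w(\pi)$ the same expectation, so
\[
\mathbb E_\nu\varphi-\mathbb E_{\nu'}\varphi=\mathbb E_\nu h-\mathbb E_{\nu'}h\le q(D)+2q(D).\qedhere
\]
\end{proof}

\begin{claim}\label{cl:lower}
$\frac34\beta_F(Y)\le\delta_F(Y)$.
\end{claim}

\begin{proof}
Let $\lambda$ be a supported measure on $F$-branching pairs of paths, with mass $\beta_F(Y)$. Subtract from $q$ the edge weights of both marginals of $\lambda$. What is left is non-negative and has inflow equal to outflow, so it comes from a measure $\sigma$ on paths.

Write each pair $p$ in the support of $\lambda$ as $(\alpha\omega,\alpha'\omega')$ at a node that witnesses branching. Its swap $(\alpha\omega',\alpha'\omega)$ uses the same edges with the same multiplicities. For each $p$, choose either $p$ or its swap, and give mass $\lambda(p)$ to each of the two chosen paths. Adding these masses to $\sigma$ gives a representation, whatever choices are made.

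The four paths in $p$ and its swap induce four different orders on $F$. Form a random set $E$ by including each order on $F$ independently with probability $1/2$. Put $\varphi(\pi)=\mathbf 1\{\pi|_F\in E\}$ and
\[
\xi_p=\varphi(\alpha\omega)+\varphi(\alpha'\omega')-\varphi(\alpha\omega')-\varphi(\alpha'\omega).
\]
Then $\xi_p+2$ is binomial with parameters $4$ and $1/2$, so $\mathbb E|\xi_p|=3/4$. Hence some $E$ has $\sum_p\lambda(p)|\xi_p|\ge\frac34\beta_F(Y)$. For this $E$, let $\nu$ always choose the option with the larger sum of $\varphi$, and let $\nu'$ always choose the other option. Then $\mathbb E_\nu\varphi-\mathbb E_{\nu'}\varphi=\sum_p\lambda(p)|\xi_p|$.
\end{proof}

\begin{claim}\label{cl:round}
$\kappa_F(Y)\le4\beta_F(Y)$.
\end{claim}

\begin{proof}
The number $\beta=\beta_F(Y)$ is the value of a finite linear program. By duality, there are edge lengths $\ell\ge0$ with $\sum_e\ell(e)q(e)=\beta$ and
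\begin{equation}\label{eq:dual}
\ell(\pi)+\ell(\pi')\ge1\quad\text{for every $F$-branching pair }(\pi,\pi').
\end{equation}

Define the \emph{cost} of a non-empty head to be the least length of a path that begins with it, and give the empty head cost zero. Let $s(A)$ be the least length of a tail at $A$. Appending an edge $e$ from $A$ to $A'$ raises the cost of a head by
\[
\bar\ell(e)=\begin{cases}\ell(e)+s(A')-s(A)&\text{if }A\ne Y,\\ \ell(e)+s(A')&\text{if }A=Y.\end{cases}
\]
This is non-negative and depends only on $e$. Also $\bar\ell(\pi)=\ell(\pi)$ for every path. Taking expectations under a representation gives $\sum_e\bar\ell(e)q(e)=\beta$.

The cost of a type at $A$ is the least cost of a head at $A$ with that type. List the types at $A$ in order of cost and let $c_1(A)\le c_2(A)$ be the first two costs, with $c_2(A)=\infty$ if there is only one type. Appending the same edge to heads of different types gives heads of different types. So for an edge $e$ from $A$ to $A'$,
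\begin{equation}\label{eq:second}
c_2(A')\le c_2(A)+\bar\ell(e).
\end{equation}
For $r\in(0,1)$, let $D_r$ be the set of edges $e=(x,A)$ such that
\[
c_i(A)<r\le c_i(A)+\bar\ell(e)\quad\text{for some }i\in\{1,2\}.
\]
An edge $e$ belongs to $D_r$ for a set of $r$ of measure at most $2\bar\ell(e)$, so $\int_0^1q(D_r)\,dr\le2\beta$.

We show by induction on the number of edges that \emph{if a head at $A$ avoids $D_r$ and $c_2(A)\ge r$, then its type has cost less than $r$}. This holds for the empty head. Let $\alpha e$ avoid $D_r$, where $e$ goes from $A$ to $A'$, and suppose that $c_2(A')\ge r$. By \eqref{eq:second} and $e\notin D_r$, we have $c_2(A)\ge r$. By induction the type of $\alpha$ has cost less than $r$, so this cost is $c_1(A)$. Since $e\notin D_r$, we get $c_1(A)+\bar\ell(e)<r$. Appending $e$ to a cheapest head of the type of $\alpha$ gives a head of the type of $\alpha e$ with cost $c_1(A)+\bar\ell(e)$. This completes the induction. As a consequence, if two heads of different types at $A$ both avoid $D_r$, then $c_2(A)<r$.

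Apply the same construction to tails, reading the diagram from $\emptyset$ to $Y$. The cost of a non-empty tail is the least length of a path that ends with it. We obtain numbers $c_2'(A)$ and edge sets $D'_r$ with $\int_0^1q(D'_r)\,dr\le2\beta$. If two tails of different types at $A$ both avoid $D'_r$, then $c_2'(A)<r$.

We claim that $D_r\cup D'_{1-r}$ is $F$-blocking for every $r\in(0,1)$. If not, there is a node $A\ne Y,\emptyset$ with $c_2(A)<r$ and $c_2'(A)<1-r$. Let $\alpha_1$ be a shortest head at $A$, and let $\alpha_2$ be shortest among the heads at $A$ whose type differs from that of $\alpha_1$. Define tails $\omega_1$ and $\omega_2$ in the same way. Then $\alpha_2\omega_1$ and $\alpha_1\omega_2$ are $F$-branching, and
\[
\ell(\alpha_2\omega_1)+\ell(\alpha_1\omega_2)=c_2(A)+c_2'(A)<1,
\]
which contradicts \eqref{eq:dual}. Therefore $\kappa_F(Y)\le\int_0^1\big(q(D_r)+q(D'_{1-r})\big)\,dr\le4\beta$.
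\end{proof}

\noindent\emph{Remark.} For any $\ell\ge0$, the least total length of an $F$-branching pair is the minimum of $c_2(A)+c_2'(A)$ over nodes $A$. A minimizing pair is found by one pass through the diagram in each direction, keeping the two cheapest types at each node. This separates the constraints \eqref{eq:dual} in time polynomial in the size of the diagram. For rational data, the ellipsoid method \citep{GLS} then computes $\beta_F(Y)$ in polynomial time.

\begin{claim}\label{cl:limit}
$\delta_F=\inf_Y\delta_F(Y)$ and $\beta_F=\inf_Y\beta_F(Y)$, where $Y$ ranges over the finite sets containing $F$.
\end{claim}

\begin{proof}
Restricting measures from $X$ to $Y$ shows that $\delta_F\le\delta_F(Y)$ and $\beta_F\le\beta_F(Y)$.

For each $Y$, choose two representations on $Y$ that attain $\delta_F(Y)$, and take limits along a common subnet. The limits are representations on $X$, and their distributions over rankings of $F$ are at distance at least $\inf_Y\delta_F(Y)$.

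For each $Y$, choose a measure that attains $\beta_F(Y)$. Its mass is at most $1/2$, and its extension to $X$ is still concentrated on $F$-branching pairs. The set of $F$-branching pairs is closed, because it is the projection of a closed set of triples $(\pi,\pi',U)$ in the compact space $\Pi\times\Pi\times2^X$. So a limit of these measures is concentrated on $F$-branching pairs. It is supported and has mass at least $\inf_Y\beta_F(Y)$.
\end{proof}

Taking infima over $Y$ in Claims \ref{cl:upper}--\ref{cl:round} and applying Claim \ref{cl:limit} proves Theorem \ref{thm:bounds}.

We turn to Theorem \ref{thm:unique}. Conditions 2, 3, and 4 say that $\kappa_F$, $\beta_F$, and $\delta_F$, respectively, vanish for every four-element $F$. They are equivalent by Theorem \ref{thm:bounds}, and condition 1 implies condition 4. Finally, suppose that condition 2 holds and let $F$ be any finite set. Two $F$-branching orders disagree on a pair in $F\cap U$ and on a pair in $F\setminus U$, so they are $G$-branching for some four-element $G\subseteq F$. Taking unions of blocking sets gives
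\[
\kappa_F(Y)\le\sum_{G\subseteq F,\ |G|=4}\kappa_G(Y).
\]
Each term is non-increasing in $Y$ and has infimum zero. Hence $\kappa_F=0$, and $\delta_F=0$ by Theorem \ref{thm:bounds}. All representations thus agree on every finite set, so they are equal. \qed

\subsection{Proof of Theorem \ref{thm:null}}
Only one direction needs proof. Suppose that the representation is not unique. By Theorem \ref{thm:unique}, there is a non-zero supported measure $\lambda$ on $F$-branching pairs for some four-element $F$. After restricting $\lambda$ to an event of positive measure and naming the elements of $F$, we may assume that $\pi|_F=abcd$ and $\pi'|_F=badc$ almost everywhere. Let $\lambda_1$ and $\lambda_2$ be the marginals of $\lambda$.

For each finite $Y\supseteq F$, subtracting the edge weights of $\lambda_1+\lambda_2$ from $q_Y$ leaves the edge weights of a measure on paths. Let $\sigma$ be a limit of these measures. By refinement, $\nu=\lambda_1+\lambda_2+\sigma$ satisfies \eqref{eq:falmagne}, so it is a representation. The set of representations is weak$^*$ compact, so some representation $\nu^*$ maximizes the probability that $F$ is ranked $abdc$. We show that $\nu$ is not absolutely continuous with respect to $\nu^*$.

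If it were, $\lambda_1$ and $\lambda_2$ would have densities $f_1$ and $f_2$ with respect to $\nu^*$. Choose $M>0$ so that the event $\{f_1(\pi)\le M,\ f_2(\pi')\le M\}$ has positive $\lambda$-measure. Restrict $\lambda$ to this event and divide by $2M$. The resulting measure $\tilde\lambda$ has some mass $\varepsilon>0$, and the sum of its marginals is at most $\nu^*$. For each finite $Y\supseteq F$, restrict $\nu^*$ and $\tilde\lambda$ to $Y$, remove the pairs of $\tilde\lambda$ from $\nu^*$, and put their swaps in their place. This gives a representation on $Y$ under which the probability of $abdc$ is larger by $\varepsilon$. A limit of these representations contradicts the choice of $\nu^*$. \qed

\subsection{Proof of Theorem \ref{thm:reu}}
Translating and rescaling $X$ does not change how a linear utility ranks its points. So we assume that $0$ is an interior point of $X$ and that $X$ lies in the unit ball.

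\begin{claim}
If $\mu$ contains curves, then the representation is not unique.
\end{claim}

\begin{proof}
Let $\eta$ satisfy \eqref{eq:curves}. Extend each $\gamma\in\Gamma$ to an even function on $\mathbb R$ with period $2$. It remains $1$-Lipschitz. Let $Q$ be the measure on pairs $(\gamma,T)$ given by the product of $\eta$ and the uniform distribution on $[0,2)$.

For $j\in\{0,1\}$ and $x\in X$, the function $v\mapsto v-\gamma(T+jv/2)\cdot x$ is continuous and increases at rate at least $1/2$. Let $V_j(x)$ be its unique zero, which is continuous in $(\gamma,T,x)$. Put $\theta_j(x)=\gamma(T+jV_j(x)/2)$, so that $V_j(x)=\theta_j(x)\cdot x$. Evaluating the function for $y$ at $v=V_j(x)$ gives
\begin{equation}\label{eq:sign}
\operatorname{sign}\big(V_j(x)-V_j(y)\big)=\operatorname{sign}\big(\theta_j(x)\cdot(x-y)\big).
\end{equation}
Evaluating the function for $x$ at $v=0$ shows that $V_1(x)$ has the same sign as $V_0(x)=\gamma(T)\cdot x$.

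We first bound the flow used by these two utilities. Fix $x$ and a Borel set $E\subseteq S$. By \eqref{eq:curves}, $Q\{\theta_0(x)\in E\}\le\mu(E)$. Next fix $\gamma$ and let $\psi(t)=t-\gamma(t)\cdot x/2$. This map is $\frac32$-Lipschitz, and $\psi(t+2)=\psi(t)+2$. The number $t=T+V_1(x)/2$ satisfies $\psi(t)=T$ and $\gamma(t)=\theta_1(x)$. So the set of $T$ for which $\theta_1(x)\in E$ is contained, modulo $2$, in the image under $\psi$ of $\{t\in[0,2):\gamma(t)\in E\}$. Integrating over $\gamma$ gives $Q\{\theta_1(x)\in E\}\le\frac32\mu(E)$.

Let $Y\subseteq X$ be finite. Since $\mu$ is tie-free, these bounds and \eqref{eq:sign} show that $V_0$ and $V_1$ induce linear orders $\pi_0$ and $\pi_1$ on $Y$, $Q$-almost everywhere. By \eqref{eq:sign}, $\pi_j$ uses an edge $e=(x,A)$ exactly when the order induced by the linear utility $\theta_j(x)$ does. Hence
\begin{equation}\label{eq:load}
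Q\{e\in\pi_0\}+Q\{e\in\pi_1\}\le\tfrac52\,q_Y(e).
\end{equation}

We now find the branching. A non-constant Lipschitz curve has a non-zero derivative on a set of positive measure. Fix $(\gamma,T)$ with $\gamma'(T)\ne0$ and put $u=\gamma(T)$. For small $v>0$, the vector $u'=\gamma(T+v/2)$ is linearly independent of $u$, and the point $a=vu'$ is interior to $X$. This point has $V_1(a)=v$ and $\theta_1(a)=u'$. Choose $b$ near $a$ with $u'\cdot(b-a)<0<u\cdot(b-a)$. Both utilities are then positive at $a$ and $b$, and by \eqref{eq:sign} they rank $a$ and $b$ strictly and oppositely. The same argument with $v<0$ gives points $c$ and $d$ at which both utilities are negative and which they rank strictly and oppositely.

By continuity, the four points can be chosen from a fixed countable dense subset of $X$. There are only countably many such choices. So for some fixed $F=\{a,b,c,d\}$, these strict inequalities hold on an event $\Omega$ with $Q(\Omega)>0$. For every finite $Y\supseteq F$, the orders $\pi_0$ and $\pi_1$ are $F$-branching almost everywhere on $\Omega$, with $U=\{y\in Y:\gamma(T)\cdot y>0\}$. By \eqref{eq:load}, $\beta_F(Y)\ge\frac25Q(\Omega)$. Claim \ref{cl:limit} gives $\beta_F>0$, and Theorem \ref{thm:unique} applies.
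\end{proof}

\begin{claim}
If $\mu$ does not contain curves, then the representation is unique.
\end{claim}

\begin{proof}
Let $\succ$ be a random order drawn from any representation, and let $F\subseteq X$ be finite. Choose a countable dense set $Z\subseteq X$ that contains $F$. Let $Z^\circ$ be the set of points of $Z$ interior to $X$, which is also dense in $X$.

For $x\in Z^\circ$, consider the random set $L_x=\{y\in Z:x\succ y\}$. Its law is determined by the probabilities $\Pr(B\subseteq L_x)=P^\mu_{B\cup\{x\}}(x)$ for finite $B\subseteq Z\setminus\{x\}$. It therefore has the law of $H_x(u)=\{y\in Z:u\cdot y<u\cdot x\}$ with $u$ drawn from $\mu$. The map $H_x:S\to2^Z$ is Borel, and it is injective because $x$ is interior and $Z$ is dense. By the Lusin--Souslin theorem it has a Borel image and a Borel inverse. So there are random vectors $\theta_x=H_x^{-1}(L_x)$, each with law $\mu$, such that almost surely
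\begin{equation}\label{eq:halfspace}
x\succ y\iff\theta_x\cdot y<\theta_x\cdot x\qquad\text{for all }x\in Z^\circ,\ y\in Z.
\end{equation}

Suppose that $x,y\in Z^\circ$ and that the open balls of radius $r$ around both points lie in $X$. We show that \eqref{eq:halfspace} implies
\begin{equation}\label{eq:lip}
|\theta_x-\theta_y|\le2|x-y|/r.
\end{equation}
We may assume that $x\succ y$ and that $\Delta=|\theta_x-\theta_y|>0$. Transitivity gives $L_y\subseteq L_x$. By density, every $z\in X$ with $\theta_y\cdot(z-y)<0$ then has $\theta_x\cdot(z-x)\le0$. Take $z=y+s(\theta_x-\theta_y)/\Delta$ with $0<s<r$. We have $\theta_y\cdot(z-y)=-s\Delta/2<0$, and so
\[
0\ge\theta_x\cdot(z-x)=\theta_x\cdot(y-x)+s\Delta/2.
\]
Letting $s\to r$ gives \eqref{eq:lip}.

Almost surely, then, $x\mapsto\theta_x$ extends to a continuous map on the interior of $X$ that satisfies \eqref{eq:lip}. Each $\theta_x$ is an almost sure limit of vectors with law $\mu$, so it has law $\mu$. Take two interior points, and choose $r>0$ so that the open ball of radius $r$ around every point of the segment between them lies in $X$. Divide the segment into pieces of length at most $r/2$. On a piece from $x$ to $y$, the map $t\mapsto\theta_{x+t(y-x)}$ is a random $1$-Lipschitz curve whose value at each $t$ has law $\mu$. The restriction of its law to $\Gamma$ satisfies \eqref{eq:curves}, so this restriction is zero and the curve is almost surely constant. It follows that, almost surely, all $\theta_x$ with $x\in Z^\circ$ equal a single vector $\theta$ with law $\mu$.

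If $x,y\in F$ and $\theta\cdot x>\theta\cdot y$, then by convexity and density some $z\in Z^\circ$ has $\theta\cdot x>\theta\cdot z>\theta\cdot y$. By \eqref{eq:halfspace}, $x\succ z\succ y$. As $\mu$ is tie-free, the ranking of $F$ is almost surely the one given by $\theta$. Its distribution is thus the same under every representation, and $F$ was arbitrary.
\end{proof}

It remains to treat $N=2$. If $\mu$ dominates a positive multiple of arc length on an arc, then a small point mass on a constant-speed parametrization of a short subarc satisfies \eqref{eq:curves}. Conversely, let a non-zero $\eta$ satisfy \eqref{eq:curves}. The image of each curve in $\Gamma$ contains a non-degenerate arc whose endpoints have rational angles. So one such arc $I$ is covered by a set of curves of $\eta$-measure $c>0$. A $1$-Lipschitz curve that covers a Borel set $E\subseteq I$ spends time at least $\operatorname{length}(E)$ in it. Hence $\mu(E)\ge c\cdot\operatorname{length}(E)$ for every such $E$. \qed

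\subsection{Proof of Corollary \ref{cor:equiv}}
Assume $\varepsilon<1$. For each coordinate $i$, choose a countable dense set of real levels $t$ with $\mu\{u_i=t\}=0$. List the resulting pairs $(i,t)$ in a sequence $(i_k,t_k)_{k\ge1}$ in which each pair occurs infinitely often. Choose $0<r_k<1/k$ so that $W_k=\{u\in S:|u_{i_k}-t_k|<r_k\}$ has $\mu(W_k)\le\varepsilon2^{-k}$. Define
\[
f(u)=\prod_{k:\,u\in W_k}r_k^2,\qquad d\mu'=\frac{f\,d\mu}{\int f\,d\mu}.
\]
By the Borel--Cantelli lemma, $f>0$ $\mu$-almost everywhere. So $\mu'$ has the same null sets as $\mu$ and is tie-free. Also $f\le1$, and $f=1$ outside a set of measure at most $\varepsilon$. Both $\mu$ and $\mu'$ therefore dominate $f\,d\mu$, which has mass at least $1-\varepsilon$, so their distance is at most $\varepsilon$. Moreover, $\mu'(W_k)\le r_k^2/(1-\varepsilon)$.

Suppose that a non-zero $\eta$ satisfies \eqref{eq:curves} for $\mu'$. By countability, there are a listed pair $(i,t)$ and a number $h>0$ such that the curves whose $i$th coordinate covers $[t-h,t+h]$ have $\eta$-measure $c>0$. If $(i_k,t_k)=(i,t)$ and $r_k<h$, each of these curves spends time at least $2r_k$ in $W_k$. Thus $2cr_k\le r_k^2/(1-\varepsilon)$ for infinitely many $k$, which is impossible because $r_k\to0$. So $\mu'$ does not contain curves, and Theorem \ref{thm:reu} applies. \qed

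\end{document}
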